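# Approximating Maximum Weight Matching in $\tilde O(m+n/\epsilon^2)$ Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The *maximum weight matching* (MWM) problem asks for a heaviest set of disjoint edges in a graph with $m$ edges and $n$ vertices. A $(1-\epsilon)$-approximate solution can be found in linear time for fixed $\epsilon$, but in general graphs the cost of accuracy has so far been paid on every edge. The best published bound is $O(m\epsilon^{-1}\log\epsilon^{-1})$.**

**We give a Las Vegas algorithm that finds a $(1-\epsilon)$-approximate MWM in a general graph with arbitrary weights in expected time $\tilde O(m+n/\epsilon^2)$, where $\tilde O$ hides factors polylogarithmic in $n$. The running time is therefore near-linear for every $\epsilon\ge\sqrt{n/m}$. It improves the earlier bound whenever $1/\epsilon$ and $\epsilon m/n$ both exceed a fixed power of $\log n$. It gives no improvement on sparse graphs or for constant $\epsilon$.**

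***Keywords*—graph, matching, approximation, sampling**

## I. Introduction

Edmonds [11] showed that maximum weight matchings can be computed in polynomial time, and that their optimality is certified by dual variables on vertices and odd sets. The odd sets still separate weighted matching in general graphs from its special cases, which now have almost-linear time algorithms.

*Algorithms:* The $O(m\sqrt n)$ bound of Micali and Vazirani [16] for maximum cardinality matching stood until 2026. In that year Li, Li, and Zhang [15] obtained $n^{2+o(1)}$ time and OpenAI [17] announced $m^{1+o(1)}$ time. Bipartite MWM with polynomially bounded integer weights takes $m^{1+o(1)}$ time via minimum cost flow [6]. For general graphs with integer weights at most $N$, Duan, Pettie, and Su [10] improved the scaling algorithm of Gabow and Tarjan [13] to run in $O(m\sqrt n\log(nN))$ time.

*Approximation Algorithms:* A $(1-\epsilon)$-MWM is a matching with at least $1-\epsilon$ times the optimum weight. Duan and Pettie [8] found one in $O(m\epsilon^{-2}\log^3 n)$ time, and later [9] in $O(m\epsilon^{-1}\log\epsilon^{-1})$ time. Zheng and Henzinger [18] obtained $O(m/\epsilon)$ for bipartite graphs. A separate line of work studies the problem in data streams, where the main resources are space and passes [1], [2], [5], [12]. The closest to the present paper is Assadi's algorithm [2], which makes $\tilde O(1/\epsilon)$ passes and solves the problem on a sample of $\tilde O(n/\epsilon)$ edges in each.

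*New Results:* We show that the dependence on $\epsilon$ can be moved from the edges to the vertices. Theorem 1 gives a randomized algorithm that always returns a $(1-\epsilon)$-MWM of a general weighted graph and runs in expected time
$$\tilde O(m+n/\epsilon^2).$$
The bound of [9] is near-linear only when $1/\epsilon$ is polylogarithmic, whereas ours remains near-linear until $1/\epsilon$ reaches the square root of the average degree. For example, if $m=n^{3/2}$ and $\epsilon=n^{-1/4}$, the time drops from $\tilde O(n^{7/4})$ to $\tilde O(n^{3/2})$. When $m\le n/\epsilon$ the bound of [9] is still the better of the two. The algorithm uses neither fast flow algorithms nor [17].

*Technical Challenges:* We start from Assadi's scheme [2], which is related to Clarkson's linear programming algorithm [7]. In each round one samples edges according to their *importance*, computes a dual solution for the sample, and raises the importance of the edges that this dual fails to cover. Two costs make the scheme slow as a sequential algorithm.

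The first is the pass over all edges in each round, which costs $\tilde O(m/\epsilon)$ in total. We let an edge that is over-covered in one round keep the excess as credit, and we make its importance a function of its cumulative balance. The balances change rarely, in a relative sense, and an expander decomposition finds those that do. Both ideas have precedents. Li, Li, and Zhang [15] lower the sampling weights of over-covered edges and bound the number of changes with a logarithmic potential, in their algorithm for unweighted graphs. The use of expanders to detect changes in potential differences comes from van den Brand et al. [4].

The second cost is solving the samples. Even with the algorithm of [9], this takes $\tilde O(n/\epsilon^2)$ time per round. We observe that a large sample is needed only to exclude large violations, so most sampled edges can be given *discounted* weights. A discounted edge is usually far from tight and seldom needs to be inspected. A small sample with small discounts guarantees that few edges of the larger samples are close to tight at any moment. This reduces the cost of a round to $\tilde O(n/\epsilon)$.

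*Definitions and Conventions:* The input is a simple graph $G=(V,E,w)$ with positive weights. We use a word RAM with $O(\log n)$-bit words. The original weights are used only in the rounding step below, which needs comparison, multiplication, division, and floor. Logarithms are base 2, and $n$ is larger than a suitable constant.

If $\epsilon\le 1/n$, an exact $O(n^3)$-time algorithm [14] meets our bound. Otherwise, replace $\epsilon$ by the power of two in $(\epsilon/8,\epsilon/4]$. It now suffices to find a $(1-4\epsilon)$-MWM. Replace each $w(e)$ by $\lfloor w(e)\,n/(\epsilon w_{\max})\rfloor$, delete edges of weight zero, and keep only the leading $1+\log\epsilon^{-1}$ bits of each weight. These steps lose factors of at most $1-\epsilon/2$ and $1-\epsilon$. From now on the weights are integers bounded by $O(n^2)$, and the set $\mathcal W$ of distinct weights has size $O(\epsilon^{-1}\log n)$.

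A *dual* is a pair of nonnegative functions, $y$ on the vertices and $z$ on the odd vertex sets, such that the sets with $z>0$ form a laminar family. We call these sets *blossoms*. For an edge $e=(u,v)$ define
$$yz(e)=y(u)+y(v)+\sum_{B\ni u,v}z(B),\qquad \mathrm{viol}(e)=\max\Big\{0,\;1-\frac{yz(e)}{w(e)}\Big\}.$$
The *value* of the dual is $\mathrm{val}(y,z)=\sum_v y(v)+\sum_B z(B)\lfloor |B|/2\rfloor$. Every matching $M$ satisfies
$$\sum_{e\in M}yz(e)\le \mathrm{val}(y,z). \tag{1}$$
After $\tilde O(n)$ preprocessing of the laminar family, any $yz(e)$ can be evaluated in $O(\log n)$ time with a lowest common ancestor query.

*Overview:* Section II gives a procedure that finds, without reading the whole graph, a matching and a dual of nearly equal value such that a random edge is nearly covered. Section III calls this procedure $\tilde O(1/\epsilon)$ times and proves the main theorem.

## II. Covering a Random Edge

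The procedure $\mathrm{Cover}(p,\alpha)$ takes a probability distribution $p$ on $E$, from which an edge can be drawn in $O(\log n)$ time, and an accuracy $\alpha\in[n^{-O(1)},1/2]$. Its goal is a dual whose expected violation under $p$ is at most $\alpha$.

*Preliminaries:* We use the scaling algorithm of Duan and Pettie [9] through the following lemma. The appendix derives it from the invariants in their paper.

**Lemma 1.** *Let $\eta\le 1/64$ and $N\ge2$ be powers of two, and let a graph on $V$ have integer weights $w$ in $[1,N]$. The algorithm of [9] performs $O(\eta^{-1}\log N)$ iterations and maintains a matching $M$ and a dual $(y,z)$, whose entries are multiples of $\eta/2$ of size $O(N)$. It has the following properties.*

1) *At all times, $yz(e)\ge(1-8\eta)w(e)$ for every edge $e$.*
2) *From the start of one iteration to the start of the next, $yz(e)$ decreases by at most $4\eta\max\{yz(e),w(e)\}$.*
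3) *An iteration can be executed in $\tilde O(n+k)$ time, given a list of $k$ edges that includes every edge with $yz(e)<w(e)$.*
4) *At termination, $\mathrm{val}(y,z)\le(1+4\eta)w(M)$.*

Let $\eta\le 1/64$ be the largest power of two with $12\eta\log\eta^{-1}\le\alpha$, so that $\eta=\Omega(\alpha/\log n)$. Put $J=\log(1/(16\eta))$. The *discounts* are
$$d_j=2^{-j},\qquad 2\le j\le J,$$
and the smallest is $d_J=16\eta$.

We will apply Lemma 1 to weights that are multiples of $2^{-J}$, by scaling them up by $2^J$ and scaling the dual back down. We take $N$ to be the least power of two that is at least $2^J\max_e w(e)$. Every dual that can arise then belongs to a fixed family $\mathcal D$, namely the duals whose entries lie on a certain grid with $n^{O(1)}$ points. A laminar family on $V$ can be described with $O(n\log n)$ bits. Hence $|\mathcal D|\le e^D$ for an integer $D\ge n$ with $D=O(n\log n)$.

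### A. The High-Level Algorithm

1) **Sampling:** For $j=2,\dots,J$, form a multiset $H_j$ of $k_j=2Dd_j/\eta$ independent draws from $p$.

2) **Discounting:** Let $H$ be the graph on $V$ of all edges drawn. Let $E_j$ be the set of edges for which $j$ is the largest index with $e\in H_j$. Give each $e\in E_j$ the weight $\hat w(e)=(1-d_j)w(e)$.

3) **Solving:** Run the algorithm of Lemma 1 on $(H,\hat w)$. For each $j$, divide the iterations into blocks of length $\tau_j=d_j/(16\eta)$. At the start of each such block, scan $E_j$ and rebuild the *watch list*
$$L_j=\{e\in E_j:\ \mathrm{viol}(e)>d_j/2\}.$$
Supply each iteration with the list $\bigcup_j L_j$.

4) **Trimming:** For each blossom $B$ with $|B|>1+2/\alpha$, add $z(B)/2$ to $y(v)$ for all $v\in B$ and set $z(B)$ to zero. Return the matching and the dual.

Violations are always measured against the undiscounted weights $w$. Step 4 is the usual elimination of large odd sets; see, e.g., [1], [10].

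### B. The Analysis

**Lemma 2.** *Whatever the sample, the list supplied to an iteration includes every edge of $H$ with $yz(e)<\hat w(e)$.*

*Proof:* Suppose $e\in E_j$ is left out of $L_j$ at the start of a block. Then $yz(e)\ge(1-d_j/2)w(e)$ at that moment. As long as $yz(e)\ge\hat w(e)$, Lemma 1(2) says that an iteration multiplies $yz(e)$ by at least $1-4\eta$. By induction, after $s\le\tau_j$ iterations,
$$yz(e)\ge(1-4\eta)^s(1-d_j/2)\,w(e)\ge(1-d_j/4)(1-d_j/2)\,w(e)\ge\hat w(e).$$
■

Thus Step 3 is always a valid execution of the algorithm of Lemma 1. The randomness affects only its running time and the violations outside $H$.

For a given dual, let $S_j=\{e\in E:\mathrm{viol}(e)>2d_j\}$.

**Definition 1.** The sample is *good* if the following hold for every dual in $\mathcal D$.

1) For $2\le j\le J$, if $p(S_j)>\eta/d_j$ then $H_j$ contains an edge of $S_j$.
2) For $2\le j\le J-2$, if $p(S_{j+2})\le4\eta/d_j$ then fewer than $48D$ of the draws in $H_j$ lie in $S_{j+2}$.

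**Lemma 3.** *The sample is good with probability at least $1-2Je^{-D}$. If it is good, every dual held during Step 3 satisfies $p(S_j)\le\eta/d_j$ for all $j$.*

*Proof:* Fix a dual and an index $j$. The first condition fails with probability at most $(1-\eta/d_j)^{k_j}\le e^{-2D}$. In the second, the expected number of draws in $S_{j+2}$ is at most $k_j\cdot4\eta/d_j=8D$. By the Chernoff bound, this number reaches $48D$ with probability at most $2^{-48D}$. A union bound over $\mathcal D$ and $j$ proves the first claim.

Every $e\in H_j$ has $\hat w(e)\ge(1-d_j)w(e)$. Since $8\eta\le d_j$, Lemma 1(1) gives
$$yz(e)\ge(1-8\eta)(1-d_j)w(e)\ge(1-2d_j)w(e)$$
throughout Step 3. So $H_j$ never meets $S_j$, and the second claim follows from Definition 1(1). ■

**Lemma 4.** *$\mathrm{Cover}(p,\alpha)$ returns a matching $M$ and a dual $(y,z)$ such that $\mathrm{val}(y,z)\le(1+\alpha)w(M)$ and every blossom has at most $1+2/\alpha$ vertices. If the sample is good, the procedure takes $\tilde O(n/\alpha)$ time and*
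$$\sum_{e\in E}p(e)\,\mathrm{viol}(e)\le\alpha .$$

*Proof:* After Step 3 the value is at most $(1+4\eta)\hat w(M)\le(1+\alpha/18)w(M)$. Trimming a blossom $B$ replaces its contribution $z(B)(|B|-1)/2$ by $z(B)|B|/2$, which is larger by a factor of at most $1+\alpha/2$. The final value is therefore at most $(1+\alpha)w(M)$. Trimming does not decrease any $yz(e)$, so it suffices to bound the violations at the end of Step 3.

Assume the sample is good. Consider an edge with $\mathrm{viol}(e)>2d_J$, and let $j$ be the least index with $e\in S_j$. Then $\mathrm{viol}(e)\le4d_j$; for $j=2$ this holds because $4d_2=1$. By Lemma 3,
$$\sum_e p(e)\,\mathrm{viol}(e)\le 2d_J+\sum_{j=2}^J4d_j\,p(S_j)\le32\eta+4(J-1)\eta\le6\eta\log\eta^{-1}\le\alpha .$$

It remains to bound the time. Steps 1 and 2 handle $O(D/\eta)$ draws. In Step 3, the scans of $E_j$ inspect $O(k_j/\tau_j)=O(D)$ edges per iteration on average, after an initial scan of at most $k_j$ edges.

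Suppose $j\le J-2$. Since $d_j/2=2d_{j+2}$, the list $L_j$ is contained in $H_j\cap S_{j+2}$ for the dual held when the list is built. Lemma 3 gives $p(S_{j+2})\le\eta/d_{j+2}=4\eta/d_j$, so $|L_j|<48D$ by Definition 1(2). If instead $j\ge J-1$, then $|L_j|\le k_j\le64D$.

Hence each iteration takes $\tilde O(n+JD)=\tilde O(n)$ amortized time. There are $O(\eta^{-1}\log n)=\tilde O(1/\alpha)$ iterations. Step 4 is a single traversal of the laminar family. ■

## III. A Reweighting Technique for Dense Graphs

The main algorithm calls Cover in each of $T$ rounds, where
$$T=\lceil\epsilon^{-1}\log(3m)\rceil\qquad\text{and}\qquad\alpha=1/(4T).$$
It chooses the distributions so that the average of the $T$ duals nearly covers *every* edge.

Let $(y_t,z_t)$ be the dual returned in round $t$, and let $\mathrm{viol}_t$ denote its violations. For $v\in V$ and $\omega\in\mathcal W$ put
$$h_t(v,\omega)=\min\{y_t(v)/\omega,\,1\}-\tfrac12 .$$
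For an edge $e=(u,v)$ of weight $\omega$ define
$$a_t(e)=h_t(u,\omega)+h_t(v,\omega),\qquad c_t(e)=\min\Big\{1,\ \frac1\omega\sum_{B\ni u,v}z_t(B)\Big\},$$
and let $\sigma_t(e)=a_t(e)+c_t(e)$. Then $\sigma_t(e)\in[-1,2]$ and
$$-\mathrm{viol}_t(e)\le\sigma_t(e)\le\frac{y_tz_t(e)}{w(e)}-1. \tag{2}$$
Indeed, if none of the three minima is truncated, the upper bound in (2) is an equality. If one is truncated, the upper bound still holds and $\sigma_t(e)\ge0$.

The *balance* and *importance* of $e$ after round $t$ are
$$x_t(e)=\sum_{s\le t}\sigma_s(e),\qquad q_t(e)=2^{\max\{0,-x_t(e)\}} .$$
We cannot afford to update these quantities in every round. To find the edges that need updating we use the following tool. A graph is a *$\phi$-expander* if every vertex set $S$ with at most half the total degree has at least $\phi\sum_{s\in S}\deg(s)$ edges leaving it.

**Lemma 5.** (Bernstein et al. [3]; see also [4]) *There is a randomized data structure for an unweighted graph on $n'$ vertices, subject to polynomially many adaptively chosen edge insertions and deletions, with the following guarantee. With high probability it maintains an explicit partition of the edges into $\phi$-expanders, where $\phi=1/\mathrm{polylog}(n')$ and the expanders have $O(n'\log n')$ vertices in total. Its preprocessing time is near-linear and its amortized update time is $\mathrm{polylog}(n')$.*

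### A. The Algorithm

For each edge we store an estimate $\tilde x(e)$, which is its balance when it was last *refreshed*. Initially $\tilde x(e)=0$. The estimate determines two further quantities:

- the estimated importance $\tilde q(e)=2^{\lceil\max\{0,-\tilde x(e)\}\rceil}$, stored in a balanced tree that supports sampling;
- the *radius* $r(e)$, which is the power of two with $r(e)\le\max\{1,\tilde x(e)\}<2r(e)$.

For each power of two $r$ with $1\le r\le2T$ we keep a graph $K_r$ on the vertex set $V\times\mathcal W\times\{+,-\}$. An edge $e=(u,v)$ with $u<v$, weight $\omega$, and radius $r$ appears in $K_r$ as an edge between $(u,\omega,+)$ and $(v,\omega,-)$. Each $K_r$ is partitioned into expanders by Lemma 5. Define a potential on these vertices by
$$g_t(v,\omega,\pm)=\pm h_t(v,\omega).$$
The potential difference across the copy of $e$ is exactly $a_t(e)$.

We also store the sums $\sum_{s\le t}h_s(v,\omega)$ for all $v$ and $\omega$, and $\sum_{s\le t}c_s(e)$ for all $e$. From these, any one balance can be computed in constant time. Put $\gamma=\lceil4\ln(nmT)\rceil$.

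Round $t$:

1) Call $\mathrm{Cover}(p,\alpha)$ with $p$ proportional to $\tilde q$. Let $M_t$ and $(y_t,z_t)$ be the results.

2) Update the sums of $h$. For every pair of vertices in a common maximal blossom, check whether the pair is an edge $e$. If so, update its sum of $c$ and *select* $e$.

3) For each $r$ and each expander $X$ of $K_r$, compute a degree-weighted median $g_X$ of $g_t$ on $X$. *Mark* each vertex $s$ of $X$ independently with probability
$$\min\{1,\ \gamma\,|g_t(s)-g_X|/r\}.$$
Select all edges of $X$ that are incident to a marked vertex.

4) Refresh each selected edge $e$. That is, set $\tilde x(e)=x_t(e)$, update $\tilde q(e)$ and $r(e)$, and move $e$ to the appropriate graph $K_r$.

After round $T$, compute all the balances. If $x_T(e)\ge-\epsilon T$ for every edge, *accept* and return the heaviest $M_t$. One execution of this process is a *trial*. We abandon a trial if some $\tilde q(e)$ exceeds $9m$, so all numbers fit in $O(1)$ words.

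### B. The Analysis

Correctness does not depend on the random choices.

**Lemma 6.** *If a trial accepts, it returns a $(1-2\epsilon)$-MWM for the rounded weights.*

*Proof:* By (2), every edge satisfies
$$\sum_t y_tz_t(e)\ge(T+x_T(e))\,w(e)\ge(1-\epsilon)T\,w(e).$$
Sum this over an optimum matching $M^*$, and apply (1) and Lemma 4:
$$(1-\epsilon)T\,w(M^*)\le\sum_t\mathrm{val}(y_t,z_t)\le(1+\alpha)\sum_t w(M_t).$$
The claim follows because $\alpha\le\epsilon$. ■

Call the estimates *accurate* after round $t$ if $|x_t(e)-\tilde x(e)|\le r(e)/2$ for every edge $e$. Accurate estimates satisfy
$$2^{-1/2}\le\frac{\tilde q(e)}{q_t(e)}\le2^{3/2}\qquad\text{and}\qquad\max\{1,x_t(e)\}\le\tfrac52\,r(e). \tag{3}$$
To see the first bound, note that if $\tilde x(e)\ge1$ then $x_t(e)>0$ and both importances equal 1. Otherwise $r(e)=1$, so the estimate is within $1/2$ of the balance. The second bound follows from $\tilde x(e)<2r(e)$.

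**Lemma 7.** *The probability that the estimates are inaccurate after some round is at most $1/n$.*

*Proof:* Fix an edge $e$ and a round $s$ in which it is refreshed, allowing $s=0$. Let $r$ be its radius after that round. For $t>s$, let $\pi_t$ be the probability that $e$ is selected in round $t$, conditioned on everything before the marking step of that round.

One endpoint of the copy of $e$ has potential at least $|a_t(e)|/2$ away from the median of its expander. Hence, until the next refresh,
$$\pi_t\ge\min\{1,\ \gamma|a_t(e)|/(2r)\}.$$

Suppose $e$ is not selected in rounds $s+1,\dots,t$ and $|x_t(e)-x_s(e)|>r/2$. In each of these rounds $i$ we have $c_i(e)=0$, by Step 2, and $\pi_i<1$. Therefore $\sum_{i=s+1}^t|a_i(e)|>r/2$, and so $\sum_{i=s+1}^t\pi_i>\gamma/4$.

Since $(1-\pi)\exp(\pi)\le1$, the process
$$\mathbf 1[e\text{ is not selected in rounds }s+1,\dots,t]\cdot\exp\Big(\sum_{i=s+1}^t\pi_i\Big)$$
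is a nonnegative supermartingale with initial value 1. The probability that it ever exceeds $\exp(\gamma/4)$ is at most $\exp(-\gamma/4)\le1/(nmT)$. Take a union bound over $e$ and $s$. ■

Call round $t$ *clean* if the estimates are accurate when it begins, its sample is good, and the partitions it uses satisfy the guarantee of Lemma 5. Whether a round is clean is determined before its marking step. By Lemmas 3, 5, and 7, the probability that a trial has an unclean round is $O(1/n)$.

**Lemma 8.** *If rounds $1,\dots,t$ are clean, then*
$$\sum_e q_t(e)<3m\qquad\text{and}\qquad\sum_{s\le t}\sum_e\mathrm{viol}_s(e)\le3m .$$

*Proof:* Let $Q_s=\sum_e q_s(e)$, so that $Q_0=m$. By Lemma 4 and (3), for each $s\le t$,
$$\sum_e q_{s-1}(e)\,\mathrm{viol}_s(e)\le4\alpha\,Q_{s-1}=Q_{s-1}/T. \tag{4}$$
By (2) and the inequality $2^v\le1+v$ on $[0,1]$,
$$q_s(e)\le q_{s-1}(e)\,(1+\mathrm{viol}_s(e)).$$
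Thus $Q_s\le(1+1/T)Q_{s-1}$, and $Q_s<3m$ for all $s\le t$. Every importance is at least 1, so (4) also gives $\sum_e\mathrm{viol}_s(e)\le3m/T$. ■

The next lemma is the reason that few edges are refreshed. A balance can rise by a constant factor only logarithmically many times unless it also falls, and the falls are paid for by Lemma 8. Write $r_s(e)$ for the radius of $e$ at the start of round $s$.

**Lemma 9.** *If rounds $1,\dots,t$ are clean, then*
$$\sum_{s\le t}\sum_e\frac{|a_s(e)|}{r_s(e)}=O(m\log T+nT^2).$$

*Proof:* Fix an edge and suppress it from the notation. Let $X_s=\max\{1,x_{s-1}\}$ and $\sigma_s^+=\max\{0,\sigma_s\}$. Define
$$\psi(x)=\begin{cases}x&\text{if }x\le1,\\ 1+\ln x&\text{if }x>1,\end{cases}$$
so that $\psi'(x)=1/\max\{1,x\}$.

If $\sigma_s\ge0$, then $\psi(x_s)-\psi(x_{s-1})\ge\sigma_s/(3X_s)$, because $\sigma_s\le2$. If $\sigma_s<0$, then $\psi(x_s)-\psi(x_{s-1})\ge\sigma_s\ge-\mathrm{viol}_s$. Summing over $s$ and using $x_0=0$ and $x_t\le2T$, we obtain
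$$\sum_{s\le t}\frac{\sigma_s^+}{X_s}\le3\Big(1+\ln(2T)+\sum_{s\le t}\mathrm{viol}_s\Big).$$
Also $|a_s|\le|\sigma_s|+c_s\le\sigma_s^++\mathrm{viol}_s+c_s$, and $1/r_s\le5/(2X_s)$ by (3). Hence
$$\sum_{s\le t}\frac{|a_s|}{r_s}\le\frac52\Big(3+3\ln(2T)+4\sum_{s\le t}\mathrm{viol}_s+\sum_{s\le t}c_s\Big).$$

Now sum over all edges. The violations total at most $3m$, by Lemma 8. In any round the maximal blossoms are disjoint and have at most $1+2/\alpha$ vertices each, so they contain at most $n/\alpha=4nT$ pairs of vertices. Only these pairs can have $c_s>0$, and $c_s\le1$. The terms $c_s$ therefore total at most $4nT^2$. ■

**Theorem 1.** *For any $\epsilon\in(0,1)$, a $(1-\epsilon)$-MWM of a general weighted graph can be computed by a Las Vegas algorithm in expected time $\tilde O(m+n/\epsilon^2)$.*

*Proof:* Use the rounded weights and the reduced $\epsilon$ from Section I. If all rounds of a trial are clean, then Lemma 8 and (3) keep every $\tilde q(e)$ below $9m$ whenever it is used. Lemma 8 also gives $x_T(e)\ge-\log(3m)\ge-\epsilon T$ for every edge. Thus a trial accepts with probability $1-O(1/n)$.

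We bound the time spent before the first unclean round. Initialization and the final test take $\tilde O(m+n|\mathcal W|)$ time. In each round:

- Cover takes $\tilde O(nT)$ time, by Lemma 4.
- Step 2 handles $n|\mathcal W|$ sums and at most $4nT$ pairs. Each pair is looked up in a sorted adjacency list.
- Computing medians and marks takes $\tilde O(n|\mathcal W|)$ time, by Lemma 5.

Since $|\mathcal W|=\tilde O(1/\epsilon)$, these costs total $\tilde O(m+n/\epsilon^2)$. Each selected edge costs an additional $\mathrm{polylog}(n)$ amortized time, so it remains to count the edges selected in Step 3.

For a $\phi$-expander $X$ with median $g_X$,
$$\sum_{s\in V(X)}\deg_X(s)\,|g_t(s)-g_X|\le\phi^{-1}\sum_{e\in E(X)}|a_t(e)|. \tag{5}$$
To prove (5), consider the set $\{g_t>\theta\}$ for $\theta\ge g_X$ and the set $\{g_t<\theta\}$ for $\theta<g_X$. Each has at most half the total degree. Integrating their total degrees over $\theta$ gives the left side of (5). Integrating the numbers of edges that leave them gives $\sum_e|a_t(e)|$. The inequality then follows from expansion.

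By (5), the expected number of edges selected in Step 3 of a clean round $t$, conditioned on everything before that step, is at most
$$\gamma\phi^{-1}\sum_e\frac{|a_t(e)|}{r_t(e)} .$$
By Lemma 9, the expected total before the first unclean round is $\tilde O(m+nT^2)=\tilde O(m+n/\epsilon^2)$.

Impose a time limit of $\tilde O(m+n/\epsilon^2)$ on each trial. By Markov's inequality, the limit can be chosen so that a trial accepts within it with probability at least $1/2$. Repeat independent trials until one accepts; the expected number of trials is at most two. By Lemma 6, and after accounting for the rounding, the approximation ratio is at least
$$(1-2\epsilon)(1-\epsilon)(1-\epsilon/2)\ge1-4\epsilon,$$
as required. ■

## IV. Conclusion

We have shown that a $(1-\epsilon)$-MWM in a general graph can be found in expected time $\tilde O(m+n/\epsilon^2)$. Together with [9], this gives the bound $\tilde O(m+\min\{m/\epsilon,\,n/\epsilon^2\})$.

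One factor of $1/\epsilon$ in our bound counts the rounds, and the other counts the iterations in a round. Each round solves its sample from scratch. If the primal and dual solutions could be carried from round to round, $\tilde O(m+n/\epsilon)$ might be attainable. We also leave open whether the algorithm can be derandomized, and whether the exact weighted problem can be solved in almost-linear time.

## Appendix

*Proof of Lemma 1:* We use the basic scaling algorithm of [9, §3], which runs in $O(m\eta^{-1}\log N)$ time; its accuracy parameter is our $\eta$. It has scales $i=0,\dots,L$, where $L=\log N$. In scale $i$ it works with $\delta_i=\eta N/2^i$ and the weights $w_i(e)=\delta_i\lfloor w(e)/\delta_i\rfloor$. The following facts are part of its description and analysis in [9].

(a) Each scale has $O(1/\eta)$ iterations. An iteration augments the matching, shrinks blossoms, adjusts the dual, and dissolves blossoms. It takes time linear in $n$ plus the number of *eligible* edges. An edge that is neither matched nor a blossom edge is eligible only if $yz(e)=w_i(e)-\delta_i$.

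(b) A dual adjustment changes each $y$-value by at most $\delta_i/2$ and each $z$-value by at most $\delta_i$. It leaves $yz(e)$ unchanged if $e$ lies inside a blossom. Between scales $i$ and $i+1$, every $y$-value is raised by $\delta_{i+1}$.

(c) In scale $i$ all dual entries are nonnegative multiples of $\delta_i/2$, and $yz(e)\ge w_i(e)-\delta_i$ for every edge. The blossoms are laminar, and each blossom $B$ contains $\lfloor|B|/2\rfloor$ matched edges.

(d) The free vertices have a common $y$-value, which is a lower bound on all $y$-values. It starts below $N/2$, is at least $N/2^{i+2}-\delta_i/2$ throughout scale $i<L$, and is zero at termination. If no vertex is free, this value is kept as a counter.

(e) Every matched edge satisfies $yz(e)\le(1+4\eta)w(e)$.

The number of iterations and the granularity of the dual follow from (a) and (c). By (a) and (b), an entry changes by $O(N/2^i)$ in scale $i$, so all entries are $O(N)$.

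For $i<L$, fact (d) gives $yz(e)\ge N/2^{i+1}-\delta_i\ge\delta_i/(4\eta)$. For $i=L$ we have $\delta_L=\eta\le\eta\,w(e)$. In both cases
$$\delta_i\le4\eta\max\{yz(e),w(e)\}. \tag{6}$$

By (c), $yz(e)\ge w(e)-2\delta_i$, and together with (6) this proves Part 1. By (b), an iteration lowers $yz(e)$ by at most $\delta_i$ and a change of scale does not lower it, so (6) proves Part 2.

The algorithm stores its $O(n)$ matched edges and blossom edges. By (a), every other eligible edge has $yz(e)<w(e)$, which proves Part 3. Finally, (c) and (d) imply that $\mathrm{val}(y,z)=\sum_{e\in M}yz(e)$ at termination, and Part 4 follows from (e). ■
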